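# Global Versus Factorized Normalized Maximum Likelihood For Linear Non-Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Score based learning of Bayesian networks needs metrics that can be computed one node at a time. Alipourfard and Gao showed that the constrained normalized maximum likelihood (NML) code length of a Gaussian network is exactly the sum of the NML code lengths of its nodes. We study how far this identity extends when the Gaussian noise is replaced by any known density $f$ with an integrable derivative and finite entropy.

If $f$ has finite Fisher information, the two code lengths differ by at most a constant per arc, uniformly in the data and the sample size. If it does not, their worst-case difference is unbounded. When the information is finite and $\ln f$ is concave up to a quadratic term, a worst-case difference linear in the number of arcs is unavoidable for large samples unless $f$ is Gaussian.

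The upper bound rests on a sharp finite-sample inequality. For symmetric noise and any design, Rissanen's asymptotic formula underestimates the NML complexity of linear regression by at most $\frac12\ln\frac\pi2$ nats per coefficient. For exponential power noise, our bounds on the difference also hold with unknown scales.

## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. Score based learning searches for the DAG that optimizes a metric. The usual search procedures require this metric to be a sum of local terms.

The NML code has the smallest worst-case regret (Shtarkov 1987), but its normalizer is an integral over the data of all nodes at once. For discrete networks, this difficulty led to the factorized and quotient approximations of Silander et al. (2008; 2018). Alipourfard and Gao (2018) found that Gaussian networks need no approximation. The constrained normalizer of a Gaussian regression (Rissanen 2000) does not depend on the predictor values, so the global and factorized codes coincide. They single out the resulting identity for their renormalized metric (RNML) as a major theoretical contribution.

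Linear networks with non-Gaussian noise are a natural next case, since their causal structure is identifiable (Shimizu et al. 2006). Existing results on NML do not cover them. Rissanen's (1996) formula is asymptotic and requires regularity, whereas the global normalizer integrates over all parent values. Mourtada (2023) gives a finite-sample theory for Gaussian noise. Chardon, Pathak and Zhivotovskiy (2026) give worst-case bounds over designs for logistic regression.

The closest non-Gaussian results are geometric. For noise proportional to $e^{-|x|^p}$, the normalizer is proportional to the volume of a projection of an $\ell_p$ ball. Barthe and Naor (2002) and Eskenazis, Nayar and Tkocz (2018) found extremal hyperplane projections, which correspond to one regression coefficient. For Laplace noise, our upper bound says that coordinate subspaces maximize projections of the cross-polytope. Ivanov (2021) proved this for projections of dimension two and three, and we recall a later announcement by Ivanov of the general case, using Gaussian solid angles. We claim no priority for that special case.

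In this paper, we bound the normalizer for every design and any number of coefficients, assuming neither log-concavity nor light tails. We then prove lower bounds that limit any extension of the Gaussian identity.

Sections 2 and 3 define the networks and the two codes. Section 4 proves the upper bound and derives a decomposable metric. Section 5 proves the lower bounds and characterizes the Gaussian.

## 2 Linear Networks

Let $G$ be a DAG on $x_1,\dots,x_m$. We include the constant $x_0=1$ in every parent set $\pi_i$ and put $k_i=|\pi_i|$. Write
$$A=\sum_i(k_i-1),\qquad K=\sum_{i:\,k_i>1}k_i .$$
Thus $A$ is the number of arcs, and $A\le K\le 2A$.

A sample $y=(x_1^n,\dots,x_m^n)$ of size $n>m$ is modeled by
$$x_i^n=Pa_i^n\beta_i+\varepsilon_i^n,$$
where the noise entries are independent with density $f$. We consider only data for which $\mathbf 1,x_1^n,\dots,x_m^n$ are linearly independent, which excludes a null set. The column space $E_i=E_i(y)$ of $Pa_i^n$ then has dimension $k_i$.

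Throughout, $f$ is **admissible**, meaning that it is absolutely continuous and $f'$ is integrable. In particular, $f$ is bounded and vanishes at infinity. For $\varepsilon\sim f$, define
$$\psi=-f'/f,\qquad I=\mathbb E\,\psi(\varepsilon)^2,\qquad h=-\mathbb E\ln f(\varepsilon),\qquad \gamma=\sqrt{I/2\pi}.$$
The Fisher information $I$ and the entropy $h$ may be infinite. We write $\Psi=(\psi_1,\psi_2,\dots)$ for independent copies of $\psi(\varepsilon)$. They have mean zero, and we call their distribution the *score law*. The letter $Z$ denotes an independent standard normal variable.

## 3 Normalized Maximum Likelihood

Let $F(x)=\prod_j f(x_j)$. For a subspace $E\subseteq\mathbb R^n$ of dimension $k$, put
$$F_E(x)=\max_{z\in E}F(x-z),\qquad S(E)=\int_{E^\perp}F_E .$$
Choose a measurable maximizer $\hat z(x)$ such that $\hat z(x+z)=\hat z(x)+z$ for $z\in E$. The constraint that Alipourfard and Gao place on the coefficients is $|\hat z|^2\le nR$. Since $F_E$ is constant on translates of $E$,
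$$\int_{|\hat z(x)|^2\le nR}F_E(x)\,dx=v_k(nR)^{k/2}S(E), \tag{1}$$
where $v_k$ is the volume of the unit ball in $\mathbb R^k$. Rissanen's asymptotic formula replaces $S(E)$ by $\gamma^k$. For Gaussian noise this is exact.

On the set $Y_R$ of data satisfying the constraint at every node, the global and factorized NML densities are
$$P_{\rm glob}(y)=\frac{\prod_iF_{E_i}(x_i^n)}{C_G},\qquad P_{\rm fac}(y)=\prod_i\frac{F_{E_i}(x_i^n)}{v_{k_i}(nR)^{k_i/2}S(E_i)} .$$
Integrating from the leaves upward shows that $P_{\rm fac}$ has mass one. The code lengths $L=-\ln P$ therefore satisfy
$$L_{\rm fac}(y)-L_{\rm glob}(y)=\ln\prod_iS(E_i(y))-\ln\mathbb E_{P_{\rm fac}}\prod_iS(E_i). \tag{2}$$

We define the **gap** of the network by
$$\Delta_n(G)=\sup_y\sum_i\ln S(E_i(y))-\inf_y\sum_i\ln S(E_i(y)).$$
By (2), $\sup_{Y_R}|L_{\rm fac}-L_{\rm glob}|\le\Delta_n(G)$. Any two data sets lie in $Y_R$ for large $R$, so the lower limit of this supremum as $R\to\infty$ is at least $\Delta_n(G)/2$. The Gaussian identity is the statement $\Delta_n(G)=0$.

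We record two elementary facts. First, the maxima of $f$ over the intervals $[j,j+1]$ sum to at most $1+\|f'\|_1$. Hence $F$ is dominated by a summable combination of indicators of unit cubes. Projections of these cubes have bounded volume, so $S$ is bounded for fixed $n$. Approximating $F$ by continuous truncations with compact support also shows that $S$ is continuous in $E$. The gap is therefore unchanged if a null set of data is discarded.

Second, write $S(u)=S(\operatorname{span}u)$ for a nonzero vector $u$. On any line, twice the maximum of $F$ is at most its total variation. Since $\partial_uF=-F\sum_ju_j\psi(x_j)$, integration over the lines parallel to $u$ gives
$$|u|\,S(u)\le\tfrac12\,\mathbb E|u\cdot\Psi| . \tag{3}$$
Equality holds exactly when $F$ is unimodal on almost every such line.

## 4 A Design-Free Scoring Metric

Put $c_f=1/4$ if the score law is symmetric, as it is for every symmetric $f$. Put $c_f=1/2$ otherwise.

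**Theorem 1.** *Let $f$ be admissible with $I<\infty$. For every $n$ and every subspace $E\subseteq\mathbb R^n$ of dimension $k\ge1$,*
$$e^{-kh}\le S(E)\le(c_fI)^{k/2}.$$
*The upper bound is attained by $f(x)=\frac12e^{-|x|}$ and any coordinate subspace.*

That is, Rissanen's formula underestimates the logarithm of (1) by at most $\frac k2\ln\frac\pi2$ for symmetric noise, and by at most $\frac k2\ln\pi$ in general.

We prove the upper bound by replacing the noise twice, first by a log-concave density and then by Gaussians with random variances. Both steps use the penalized integral
$$W_\lambda(g_1,\dots,g_n)=\int_{\mathbb R^n}\max_{z\in E}\ e^{-|z|^2/2\lambda^2}\prod_jg_j(x_j-z_j)\,dx .$$
A change of variables gives
$$W_\lambda(f,\dots,f)=\lambda^k\int_{E^\perp}\int_E\max_{z\in E}\ e^{-|\xi-z/\lambda|^2/2}F(x+z)\,d\xi\,dx .$$
As $\lambda\to\infty$, the integrand tends to $e^{-|\xi|^2/2}F_E(x)$. By Fatou's lemma,
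$$S(E)\le\liminf_{\lambda\to\infty}\ (2\pi\lambda^2)^{-k/2}\,W_\lambda(f,\dots,f). \tag{4}$$
If $f$ is log-concave, then $F(x+z)\le Ce^{-c|x|-c|z|}$ for some $C,c>0$. For $\lambda\ge1$ the integrand is then at most $C'e^{-c|x|-c|\xi|}$, so the limit exists and (4) is an equality.

The first replacement uses the threshold-rule argument of Karlin and Rubin (1956) and Lehmann (1988). It also uses the description of log-concave densities by concave profiles (Bobkov 1996).

**Lemma 1.** *Every admissible $f$ has an admissible log-concave counterpart $f^*$ with the same score law, unique up to translation. Moreover,*
$$W_\lambda(f,\dots,f)\le W_\lambda(f^*,\dots,f^*).$$

**Proof.** Let $Q$ be the quantile function of the score law, and put
$$J(p)=-\int_0^pQ(v)\,dv,\qquad T(p)=\int_{1/2}^p\frac{dv}{J(v)} .$$
The function $J$ is concave, positive on $(0,1)$, and zero at both endpoints. We allow $T(0)$ and $T(1)$ to be infinite.

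Let $f^*$ have quantile function $T$. Then $f^*(T(p))=J(p)$, and its score at $T(p)$ is $Q(p)$. Thus $f^*$ is admissible and log-concave, with the required score law. Conversely, any admissible log-concave density with this score law takes the value $J(p)$ at its $p$-quantile. This proves uniqueness.

For a Borel set $B$, let $p_B(t)=\Pr(\varepsilon+t\in B)$. Then
$$p_B'(t)=\mathbb E\big[\psi(\varepsilon)\mathbf 1\{\varepsilon+t\in B\}\big]\ge\int_0^{p_B(t)}Q=-J(p_B(t)).$$
So $p_B$ needs time at least $T(b)-T(a)$ to descend from $b$ to $a$, where $0<a<b<1$. The endpoint cases follow by taking limits. Hence
$$t\mapsto t+T(p_B(t))\quad\text{is nondecreasing.} \tag{5}$$

Now fix $t_1<\dots<t_N$ and weights $w_j\ge0$. Partition $\mathbb R$ into sets $C_j$ on which $w_jf(x-t_j)$ is largest. Put $B_j=C_1\cup\dots\cup C_j$, with $B_0=\emptyset$, and
$$a_j=t_j+T(p_{B_{j-1}}(t_j)),\qquad b_j=t_j+T(p_{B_j}(t_j)).$$
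By (5), $b_{j-1}\le a_j\le b_j$, so the intervals $(a_j,b_j)$ are disjoint. The density $f^*(\cdot-t_j)$ gives the $j$th interval mass $p_{C_j}(t_j)$. Therefore
$$\int\max_jw_jf(x-t_j)\,dx=\sum_jw_j\int_{a_j}^{b_j}f^*(x-t_j)\,dx\le\int\max_jw_jf^*(x-t_j)\,dx .$$

Restrict the maximum in $W_\lambda$ to a finite subset of $E$. With all other coordinates fixed, the integral over one coordinate has the form just treated. We may thus replace $f$ by $f^*$ one coordinate at a time. Monotone convergence along a dense sequence in $E$ finishes the proof. ∎

**Lemma 2.** *Let $g_1,\dots,g_n$ be admissible and log-concave, and fix all but $g_j$. Then $W_\lambda$ is the expectation, under the score law of $g_j$, of a convex function that does not depend on $g_j$.*

**Proof.** If $z_j=0$ throughout $E$, then $W_\lambda$ does not depend on $g_j$. Otherwise, fix $x_l$ for $l\ne j$ and put
$$w(t)=\max_{z\in E,\ z_j=t}\ e^{-|z|^2/2\lambda^2}\prod_{l\ne j}g_l(x_l-z_l).$$
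The function being maximized is log-concave, uniformly continuous, and has Gaussian decay. Hence $w$ is log-concave, continuous and integrable, and so absolutely continuous.

For each $x$, the function $t\mapsto w(t)g_j(x-t)$ is unimodal, so its maximum is half its total variation. Thus
$$\int\max_tw(t)g_j(x-t)\,dx=\tfrac12\iint|w'(t)g_j(s)-w(t)g_j'(s)|\,dt\,ds .$$
This is the expectation of the convex function $q\mapsto\frac12\int|w'+qw|$ under the score law of $g_j$. Now integrate over the remaining coordinates. ∎

**Proof of Theorem 1.** Suppose first that the score law is symmetric. For $\eta>0$, put $a=\sqrt{\pi/2}\,(|\psi_1|+\eta)$. For every convex $\varphi$,
$$\mathbb E\varphi(\psi_1)\le\mathbb E\varphi\big((|\psi_1|+\eta)\operatorname{sign}Z\big)\le\mathbb E\varphi(aZ).$$
The first inequality holds because $\varphi(s)+\varphi(-s)$ is nondecreasing for $s\ge0$. The second is Jensen's inequality, since $\mathbb E|Z|=\sqrt{2/\pi}$.

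For a general score law, first use $\mathbb E\varphi(\psi_1)\le\mathbb E\varphi(\psi_1-\psi_2)$, and then apply this construction to $\psi_1-\psi_2$. In both cases, $\mathbb Ea^2\to2\pi c_fI$ as $\eta\to0$.

Given $a$, the law of $aZ$ is the score law of $N(0,a^{-2})$. Let $a_1,\dots,a_n$ be independent copies of $a$, let $D=\operatorname{diag}(a_j)$, and let the columns of $U$ be an orthonormal basis of $E$. Lemma 1 and $n$ applications of Lemma 2 give
$$W_\lambda(f,\dots,f)\le\mathbb E\,W_\lambda\big(N(0,a_1^{-2}),\dots,N(0,a_n^{-2})\big)=\mathbb E\det(\mathrm{Id}+\lambda^2U'D^2U)^{1/2}. \tag{6}$$
The equality holds because the Gaussian integrand, after maximization, is
$$(2\pi)^{-n/2}\det D\,\exp\!\big(-\tfrac12x'(D^{-2}+\lambda^2UU')^{-1}x\big).$$

The determinant in (6) is affine in each $a_j^2$, so its expectation is $(1+\lambda^2\mathbb Ea^2)^k$. Jensen's inequality and (4) yield $S(E)\le(\mathbb Ea^2/2\pi)^{k/2}$. Letting $\eta\to0$ proves the upper bound. For Laplace noise, $I=1$, and a coordinate subspace has $S(E)=2^{-k}$.

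For the lower bound we may assume $h<\infty$. We use Barthe's (1998) reverse Brascamp–Lieb inequality. It states that if unit vectors $w_j$ and weights $c_j>0$ satisfy $\sum_jc_jw_jw_j'=\mathrm{Id}$, and nonnegative integrable functions satisfy $\Phi(\sum_jc_j\theta_jw_j)\ge\prod_jg_j(\theta_j)^{c_j}$ for all $\theta$, then $\int\Phi\ge\prod_j(\int g_j)^{c_j}$.

Write the projection of the $j$th coordinate vector onto $E^\perp$ as $\sqrt{c_j}\,w_j$. Apply the inequality on $E^\perp$ with $\Phi=F_E$ and $g_j(\theta)=f(\sqrt{c_j}\,\theta)^{1/c_j}$. Since $c_j\le1$, Jensen's inequality gives
$$\Big(\int g_j\Big)^{c_j}\ge\big(\mathbb Ef(\varepsilon)^{1/c_j-1}\big)^{c_j}\ge e^{-(1-c_j)h}.$$
A coordinate with $c_j=0$ factors out of $F_E$ and contributes $\max f\ge e^{-h}$. Finally, $\sum_j(1-c_j)=k$. ∎

**Corollary 1.** *Let $I$ and $h$ be finite, and put $\Lambda_f=h+\frac12\ln(c_fI)$. For every $G$ and $n>m$,*
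$$\Delta_n(G)\le K\Lambda_f\le2A\Lambda_f .$$
*The decomposable metric*
$$L(y)=\sum_i\Big(-\ln F_{E_i}(x_i^n)+\ln v_{k_i}+\frac{k_i}2\ln(c_fInR)\Big)$$
*satisfies Kraft's inequality on $Y_R$. It exceeds each of $L_{\rm glob}$ and $L_{\rm fac}$ by at most $\Lambda_f\sum_ik_i$.*

**Proof.** Apply Theorem 1 at each node and inside the expectation in (2). A root has $E_i=\operatorname{span}\mathbf 1$, so it contributes nothing to the gap. ∎

### 4.1 Unknown Scales and Renormalization

Let $f(x)\propto e^{-|x|^p}$ with $p\ge1$, and give each node an unknown scale. Put
$$r(x)=\min_{z\in E}\|x-z\|_p,\qquad \rho(x)=|\hat z(x)|,\qquad V(E)=\operatorname{vol}\{x\in E^\perp:r(x)\le1\}.$$
The fitted scale is proportional to $r$, and the maximized likelihood is proportional to $r^{-n}$. By homogeneity,
$$\operatorname{vol}\{r\le a,\ \rho\le b\}=V(E)\,v_k\,a^{n-k}b^k,\qquad S(E)=f(0)^n\,\Gamma\!\Big(1+\frac{n-k}p\Big)V(E). \tag{7}$$

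As in the Gaussian construction, impose a lower bound on the fitted scale. By (7), the local normalizer is again $S(E)$ times a factor that depends on $E$ only through $k$. The constrained NML codes therefore have the same gap $\Delta_n(G)$ as before.

Rissanen's second normalization integrates $r^{-(n-k)}\rho^{-k}$ over a fixed rectangle in $(r,\rho)$. By (7), after dropping terms independent of the structure, the local RNML length is
$$(n-k)\ln r+k\ln\rho-\ln\Gamma\!\Big(\frac{n-k}p\Big)-\ln\Gamma\!\Big(\frac k2\Big)+\frac k2\ln\pi+\ln S(E).$$
For $p=2$ the last two terms cancel, leaving the metric of Alipourfard and Gao. For any $p\ge1$, replacing them by $\frac k2\ln(\pi I/4)$ gives a decomposable metric free of range hyperparameters. By Theorem 1, this preserves Kraft's inequality and costs at most $k\Lambda_f$ nats.

## 5 Asymptotic Behavior

We now turn to lower bounds on the gap. Every design contains the intercept, and we first show that its effect separates in the limit. This requires an efficient equivariant estimator. Its existence is classical (Port and Stone 1974), and we include the usual one-step construction.

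**Lemma 3.** *If $I<\infty$, there are statistics $\hat\theta_N$ on $\mathbb R^N$ such that $\hat\theta_N(x+t\mathbf 1)=\hat\theta_N(x)+t$ and*
$$I\sqrt N\,\hat\theta_N(\varepsilon_1,\dots,\varepsilon_N)-N^{-1/2}\sum_j\psi(\varepsilon_j)\to0\quad\text{in probability.}$$

**Proof.** Let $\theta_0$ be the root of $\sum_j\arctan(x_j-t)=0$ minus the root of $\mathbb E\arctan(\varepsilon-t)=0$. It is equivariant. The last expectation has a strictly negative derivative in $t$, so Chebyshev's inequality gives $\theta_0=O_P(N^{-1/2})$.

Take $g\in C_c^\infty$ close to $\psi$ in $L^2(f)$. Then $\mathbb Eg'=\mathbb E[g\psi]$ is close to $I>0$. The statistic
$$\theta_0+\frac1{N\,\mathbb Eg'}\sum_j\big(g(x_j-\theta_0)-\mathbb Eg\big)$$
is equivariant. By Taylor's formula, it equals $(N\,\mathbb Eg')^{-1}\sum_j(g(x_j)-\mathbb Eg)+O_P(1/N)$. As $g\to\psi$ in $L^2(f)$, so does $I(g-\mathbb Eg)/\mathbb Eg'$. Let $g$ approach $\psi$ sufficiently slowly with $N$. ∎

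**Lemma 4.** *Let $I<\infty$, and fix a subspace $E\subseteq\mathbb R^d$. Let $E^{(N)}\subseteq\mathbb R^{d+N}$ be spanned by $E\times\{0\}$ and $\mathbf 1$. Then $S(E^{(N)})\to\gamma S(E)$. In particular, $s_N:=S(\mathbf 1_N)\to\gamma$.*

**Proof.** Let $b$ be the projection of $\mathbf 1_d$ onto $E^\perp$. On $E^\perp\times\mathbb R^N$, put $v=(b,\mathbf 1_N)$ and $\Phi(x',x)=F_E(x')F(x)$. Then $|v|\sim\sqrt N$ and
$$S(E^{(N)})=\int_{v^\perp}\max_t\Phi(w+tv)\,dw .$$

The set $\{0\le\hat\theta_N(x)\le\ell\}$ meets every line $w+tv$ in a $t$-interval of length $\ell$. Integrating $\Phi$ over this set gives
$$\ell\,|v|\,S(E^{(N)})\ge S(E)\Pr(0\le\hat\theta_N\le\ell).$$
Take $\ell=\eta/\sqrt N$, let $N\to\infty$, and then let $\eta\to0$. The limit law $N(0,1/I)$ of $\sqrt N\hat\theta_N$ has density $\gamma$ at zero. Hence $\liminf S(E^{(N)})\ge\gamma S(E)$.

Conversely, on each line the function $\max_{0\le t\le\ell}\Phi(\cdot+tv)$ equals the line maximum on a parameter interval of length $\ell$. Therefore
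$$\ell\,|v|\,S(E^{(N)})\le\int_{E^\perp}\max_{0\le t\le\ell}F_E(x'+tb)\,dx'\cdot\int_{\mathbb R^N}\max_{0\le t\le\ell}F(x+t\mathbf 1)\,dx .$$
The second maximum is at most $F(x)+\int_0^\ell(\partial_tF(x+t\mathbf 1))_+\,dt$. By the central limit theorem, its integral is at most
$$1+\frac\ell2\,\mathbb E|\psi_1+\dots+\psi_N|=(\ell\gamma+o(1))\sqrt N .$$
Let $N\to\infty$ and then $\ell\to0$. The first integral tends to $S(E)$ by dominated convergence, using the cubes of Section 3. Hence $\limsup S(E^{(N)})\le\gamma S(E)$. ∎

Define
$$\delta_f=\ln\frac{\sup_uS(u)}{\inf_uS(u)},$$
where $u$ ranges over the nonzero vectors in all dimensions.

**Theorem 2.** *Let $f$ be admissible and let $G$ have $A\ge1$ arcs.*

*(a) If $I<\infty$, then $\liminf_n\Delta_n(G)\ge A\delta_f$.*

*(b) If $I=\infty$, then $\limsup_n\Delta_n(G)=\infty$.*

Together with Corollary 1, this shows that for noise of finite entropy the gap is bounded exactly when the Fisher information is finite.

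**Proof.** Fix a nonzero $u\in\mathbb R^d$ and let $n>md$. Give each variable its own block of $d$ observations, and let it equal $u$ on that block and zero elsewhere. Put $q_i=k_i-1$.

(a) The quantity $S$ is multiplicative over direct sums on disjoint coordinates. Lemma 4 thus gives $S(E_i)\to\gamma S(u)^{q_i}$, and
$$\sum_i\ln S(E_i)\to m\ln\gamma+A\ln S(u).$$
Comparing two choices of $u$ proves the claim.

(b) Let $f_\eta$ be the convolution of $f$ with $N(0,\eta^2)$. Its Fisher information is finite, and by Fatou's lemma it tends to infinity as $\eta\to0$. A maximum of averages is at most the average of the maxima, so convolution cannot increase $S$. Applying Lemma 4 to each $f_\eta$ shows that $s_N\to\infty$ for $f$. Also, (3) gives $s_N\le\frac12\sqrt N\,\mathbb E|\psi_1|$. Hence $|\ln s_N|=O(\ln N)$.

For $u=\mathbf 1_d$, the space $E_i$ consists of the vectors that are constant on each parent block and on the remaining coordinates. Thus $S(E_i)=s_d^{q_i}s_{n-q_id}$. Comparison with $d=1$ gives
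$$\Delta_n(G)\ge A\ln\frac{s_d}{s_1}+\sum_i\big(\ln s_{n-q_id}-\ln s_{n-q_i}\big).$$
Averaged over $N<n\le2N$, the last sum telescopes to $O(\ln N/N)$. So $\limsup_n\Delta_n(G)\ge A\ln(s_d/s_1)$ for every $d$. Let $d\to\infty$. ∎

It remains to decide when $\delta_f>0$. For finite $I$ we have $s_1=\max f$ and $s_N\to\gamma$, so $\delta_f\ge|\ln(\max f/\gamma)|$. This test fails when $\max f=\gamma$. The next theorem covers that case as well, for a class that includes the Student densities and all log-concave densities of finite information. Its middle step is related to the characterizations of the normal law by absolute moments of linear forms (Bryc 1995).

**Theorem 3.** *Let $f$ be admissible with $I<\infty$, and suppose that $f(x)e^{-\kappa x^2/2}$ is log-concave for some $\kappa\ge0$. Then $\delta_f=0$ if and only if $f$ is Gaussian.*

That is, within this class every non-Gaussian noise has a gap linear in the number of arcs, on every DAG, once the sample is large.

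**Proof.** Gaussian noise has $S(u)=\gamma$ for all $u$. Conversely, suppose $\delta_f=0$. By Lemma 4, $S(u)=\gamma$ for all $u$. The set $\{f>0\}$ is an interval, on which we may take $\psi(x)+\kappa x$ to be nondecreasing.

We first show that (3) is asymptotically an equality for certain designs. Fix a nonzero $a\in\mathbb R^d$ and $c>0$ with $c^2I>\kappa|a|^2$. Put $u_N=(a,\,c\mathbf 1_N/\sqrt N)$ and
$$H_N(x)=\sum_{j\le d}a_j\psi(x_j)+cI\sqrt N\,\hat\theta_N(x_{d+1},\dots,x_{d+N}).$$
Along a line $x+tu_N$, within the interval where $F>0$, the first term decreases at rate at most $\kappa|a|^2$. The second increases at rate $c^2I$. So $\{H_N>0\}$ is a terminal segment of this interval, possibly empty. The integral of $-\partial_tF$ over that segment is at most the maximum of $F$ on the line. Integrating over all lines and using (3),
$$\mathbb E\big[(u_N\cdot\Psi)\mathbf 1\{H_N>0\}\big]\le|u_N|\,\gamma\le\mathbb E(u_N\cdot\Psi)_+ . \tag{8}$$

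Let $Y=\sum_{j\le d}a_j\psi_j$ and $\sigma=c\sqrt I$. The variables $u_N\cdot\Psi$ have bounded second moments and converge in law to $Y+\sigma Z$, which has no atoms. By Lemma 3, $H_N-u_N\cdot\Psi\to0$ in probability. Both outer terms of (8) therefore have the same limit, and
$$\mathbb E(Y+\sigma Z)_+=\sqrt{\frac{I|a|^2+\sigma^2}{2\pi}}\qquad\text{for all large }\sigma .$$

We next identify the score law. Differentiating in $\sigma$ gives
$$\mathbb Ee^{-Y^2/2\sigma^2}=\big(1+I|a|^2/\sigma^2\big)^{-1/2}.$$
A Laplace transform is determined by its values on an interval. Hence $Y^2$ has the law of $I|a|^2Z^2$.

Let $\chi$ be the characteristic function of $\psi_1$. The choices $a=(1)$ and $a=(1,-1)$ give
$$\operatorname{Re}\chi(t)=e^{-It^2/2},\qquad|\chi(t)|^2=e^{-It^2}.$$
Thus $\chi$ is real and the score law is $N(0,I)$.

Finally, we identify $f$. With this score law, (3) is an equality for $u=(1,-1)$. So for almost every $x$, the even function $t\mapsto f(x+t)f(x-t)$ is unimodal, and hence largest at zero. By continuity,
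$$f(x)^2\ge f(x+t)f(x-t)\qquad\text{for all }x,t.$$
Therefore $f$ is log-concave. By the uniqueness in Lemma 1, it is Gaussian. ∎

### 5.1 Sharpness of the Constants

For Laplace noise, (3) is an equality. It gives $s_1=1/2$ and $s_2=2^{-3/2}$. Since $\Lambda_f=1$, every DAG satisfies
$$\frac{\ln2}2\,A\le\liminf_n\Delta_n(G)\le\sup_n\Delta_n(G)\le K .$$
Moreover, the design spanned by $\mathbf 1$ and $k-1$ coordinate vectors has $S(E)\to2^{-k}\sqrt{2/\pi}$ as $n\to\infty$. Taking $k$ large shows that the constant $1/4$ in Theorem 1 remains optimal when an intercept is required.

The constant $\delta_f$ in Theorem 2 is also optimal in general. Suppose $f$ is log-concave, $I<\infty$, and the score law is that of $aZ$ for a positive random variable $a$. An example is $f\propto e^{-|x|^p}$ with $p>2$ (Eskenazis, Nayar and Tkocz 2018). With this $a$, both (4) and (6) are equalities. By the Cauchy–Binet formula,
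$$S(E)=(2\pi)^{-k/2}\,\mathbb E\Big(\sum_{|B|=k}\det(U_B)^2\prod_{j\in B}a_j^2\Big)^{1/2},\qquad\sum_{|B|=k}\det(U_B)^2=1,$$
where $U_B$ consists of the rows of $U$ indexed by $B$.

Here $\mathbb Ea^2=I$ and $\mathbb Ea/\sqrt{2\pi}=\frac12\mathbb E|\psi_1|=\max f$. Jensen's inequality, applied to the sum and to the expectation respectively, gives
$$(\max f)^k\le S(E)\le\gamma^k .$$
Hence $\delta_f=\ln(\gamma/\max f)$ and
$$A\delta_f\le\liminf_n\Delta_n(G)\le\sup_n\Delta_n(G)\le K\delta_f .$$
The ratio $K/A$ tends to one as the in-degrees of the non-root nodes grow.

## 6 Conclusion

For admissible noise of finite entropy, the agreement between global and factorized NML survives up to a constant per arc exactly when the Fisher information is finite. In that case, a decomposable metric with an explicit penalty approximates both codes at every sample size. Under the shape condition of Theorem 3, the Gaussian networks of Alipourfard and Gao are the only ones with exact agreement. Every other noise in that class has a worst-case discrepancy proportional to the number of arcs.

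Three questions remain open. We do not know whether the constant $1/4$ holds for asymmetric score laws, or whether Theorem 3 holds without its shape condition. We have also treated unknown scales only for exponential power noise.
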